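# Optimal Mistake Bounds for Distributed Training of Linear Classifiers When Most Shards Are Contaminated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the training of linear classifiers on many data shards, some of which are arbitrarily contaminated. The mistake bound of Komiyama, Oiwa and Nakagawa for iterative parameter mixture (IPM) includes the whole hinge loss of every contaminated shard. We remove this term by letting the master maintain a norm instead of a mean vector. Each worker still sends one vector per epoch, and the data and the mixing weights are arbitrary. Let $R$ be the radius of the data, $\gamma$ the margin, and $a$ the fraction of the weight that falls on clean shards. A polynomial-time scheme makes $O(R/(\gamma\sqrt a))$ mistakes per clean shard, apart from a one-time cost of $O(R^2/\gamma^2)$. For $a\le1/2$, a higher-order scheme and a matching lower bound show that the optimal long-run number of mistakes per clean shard is $\Theta(\min\{R^2/\gamma^2,\ (R/\gamma)\sqrt{\log(1/a)}\})$.

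## 1 Introduction

On data of radius $R$ and margin $\gamma$, the perceptron makes at most $\rho^2$ mistakes, where $\rho=R/\gamma$. IPM [20,21] carries this guarantee over to $M$ workers. In each of $N$ epochs the workers make one pass over their shards, and a master averages the results with weights $\alpha_{i,n}$.

Komiyama et al. [16] studied IPM with contaminated shards. Their Theorem 2 states that, for every unit vector $\mathbf u$,

$$\sum_{n,i}\alpha_{i,n}k_{i,n}\le\rho^2+\frac2\gamma\sum_{n,i}\alpha_{i,n}\Xi_i. \tag{1}$$

Here $k_{i,n}$ counts the mistakes of worker $i$ in epoch $n$, and $\Xi_i$ is the hinge loss of $\mathbf u$ on shard $i$. For a contaminated shard of $m$ points, $\Xi_i/\gamma$ can be of order $m\rho$. Their Beta-IPM is designed to give such shards small weights, but is not proved to do so. A worker can avoid contamination by training alone, but it may then make $\rho^2$ mistakes on its shard.

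We prove bounds on the mistakes on clean shards in which the loss of contaminated shards does not appear. The loss of clean shards keeps its coefficient $2/\gamma$. The bounds hold for two new schemes, Ellipsoid-IPM and Moment-IPM, which change both the local learner and the object that is mixed. Neither tries to identify the contaminated shards. Table 1 summarizes the results.

**Table 1.** Long-run weighted average of mistakes per clean pass. The clean data are separable and receive a fraction $a\le1/2$ of the weight.

| Method | Mistakes per clean pass |
|---|---|
| IPM-perceptron, by (1) | $O(m\rho/a)$ |
| Perceptron without communication | $\rho^2$ |
| Ellipsoid-IPM | $O(\rho\,a^{-1/2})$ |
| Moment-IPM of order $q$ | $O(\sqrt q\,\rho\,a^{-1/(2q)})$ |
| Moment-IPM with $q=\lceil\ln(1/a)\rceil$ | $O(\rho\sqrt{\ln(1/a)})$ |
| Lower bound for linear classifiers | $\Omega(\min\{\rho^2,\rho\sqrt{\ln(1/a)}\})$ |

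## 2 Related Work

### 2.1 Training Linear Models on Many Shards

McDonald et al. [21] proved the separable case of (1). Jain et al. [14] extended it to stale updates, partial participation and noisy communication, still under separability. The multitask perceptrons of Cavallanti et al. [5] allow a different separator for each shard, but their bounds depend on the separators and losses of all shards. The multitask kernel bounds of Herbster et al. [12] require comparators whose values on the data are exactly $\pm1$, which is stronger than a margin condition.

### 2.2 Learning from Contaminated Sources

The guarantee closest in form to ours is that of Christiano [7], who bounds the regret of every subset of honest users in prediction with expert advice. His algorithm enumerates the experts, so it takes exponential time for linear classifiers. Qiao [22] studies the sample complexity of learning a classifier for each honest user. Dong et al. [9] show that a broad class of robust aggregation rules has linear regret on adversarial data.

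Other work assumes an honest majority with identically distributed data [1,13,17]. For a constant contaminated fraction, applying the rate of [1] to the hinge loss gives test error of order $\rho/\sqrt m$. This is informative only when $m\gtrsim\rho^2$, whereas $m\gtrsim\rho$ suffices in Corollary 7 when there are enough shards.

### 2.3 Origins of the Techniques

Sharing a matrix or a subspace across tasks goes back to [2,3], and rescaling space after a failed perceptron run appears in [10]. Charikar et al. [6] enclose the parameters of untrusted sources in a common ellipsoid and obtain estimation errors of order $a^{-1/2}$. Higher moments improve that dependence in list-decodable mean estimation [8,18].

Our workers predict with the center of a log-concave posterior, as in [11], and part of their analysis follows [15]. Moment-IPM uses the matrix update of [23]. Its volume estimate is a functional version of the bound on the Wills functional [24]. The main new step is Lemma 1, which bounds all the mistakes of a pass through one reported direction.

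## 3 Problem Setup

A data point is a pair $(\mathbf x,y)\in\mathbb R^d\times\{-1,1\}$. We write $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$. A vector $\mathbf w$ makes a mistake if $y\,\mathbf w\cdot\mathbf x\le0$.

The *pass* $(i,n)$ is the run of worker $i$ in epoch $n$, and $k_{i,n}$ is its number of mistakes. As in IPM, every pass starts from the state of the master. Shards may stay fixed or change between epochs. An adversary may choose each data point after seeing the worker's current vector. The weights satisfy $\alpha_{i,n}\ge0$ and $\sum_i\alpha_{i,n}=1$, and they may depend on the messages of the epoch.

Let $G$ be any set of passes in which the worker follows the protocol and $|\mathbf x|\le R$ holds. We call these passes *clean*. In all other passes, both data and messages are arbitrary. The set $G$ is unknown to the algorithm and may be chosen after training.

For a unit vector $\mathbf u$ and $0<\gamma\le R$, let $\Xi_{i,n}$ be the sum of $(\gamma-y\,\mathbf u\cdot\mathbf x)_+$ over the pass $(i,n)$. Define

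$$H=\sum_{(i,n)\in G}\alpha_{i,n},\qquad K_G=\sum_{(i,n)\in G}\alpha_{i,n}k_{i,n},\qquad L_G=\sum_{(i,n)\in G}\alpha_{i,n}\Xi_{i,n}.$$

We assume $H>0$ and put $a=H/N$. The *separable case* means $L_G=0$.

## 4 Small-Volume Principle

Section 4.1 describes the state of the master, and Section 4.2 the local training. Section 4.3 gives the two mixing rules, and Section 4.4 an example.

### 4.1 Shared Norms and Their Volume

A norm is *admissible* if $\|\mathbf s\|^2=|\mathbf s|^2+\nu(\mathbf s)^2$ for some seminorm $\nu$. Let $\|\cdot\|_*$ be its dual norm, and define

$$V(\mathbf w)=\tfrac12\|\mathbf w\|_*^2,\qquad \Lambda=\ln\Big((2\pi)^{-d/2}\int e^{-V(\mathbf w)}\,d\mathbf w\Big). \tag{2}$$

Thus $e^\Lambda$ is the volume of the dual unit ball divided by that of the Euclidean unit ball. The master maintains an admissible norm as in Algorithm 1.

**Algorithm 1.** IPM with a shared norm

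1. Let $\|\cdot\|_{(1)}$ be the Euclidean norm.
2. For $n=1,\dots,N$:
   - Each worker $i$ runs Algorithm 2 with $\|\cdot\|_{(n)}$ and sends a vector $\mathbf s_{i,n}$.
   - The master replaces $\mathbf s_{i,n}$ by $\mathbf 0$ if it is missing or if $\|\mathbf s_{i,n}\|_{(n)}>1$.
   - The master computes $\|\cdot\|_{(n+1)}$ by rule (5) or rule (7).

### 4.2 Single Iteration Training

Put $c=1/500$ and $\ell(t)=c\,(1-t/4)_+$. A vector $\hat{\mathbf w}$ is a *center* of a distribution $p$ if

$$|(\hat{\mathbf w}-\mathbb E_p\mathbf w)\cdot\mathbf z|\le\tfrac1{100}\sqrt{\operatorname{Var}_p(\mathbf w\cdot\mathbf z)}\quad\text{for all }\mathbf z. \tag{3}$$

The mean is a center, and our theorems hold for any choice of centers. Sampling finds one in polynomial time with high probability (Appendix A.5).

**Algorithm 2.** Single iteration training

1. Start with the function $L\equiv0$.
2. Let $\hat{\mathbf w}$ be a center of the density proportional to $e^{-V-L}$. Predict with it until a mistake occurs or the shard ends.
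3. After a mistake on $(\mathbf x,y)$, set $\mathbf z=y\mathbf x/R$, add $\ell(\mathbf w\cdot\mathbf z)$ to $L(\mathbf w)$, and return to step 2.
4. At the end of the shard, let $\mathbf v^\circ$ minimize $V+L$, and put $\mathbf S=\nabla V(\mathbf v^\circ)$. Send $\mathbf s=\mathbf S/\|\mathbf S\|$, or $\mathbf s=\mathbf 0$ if $\mathbf S=\mathbf 0$.

**Lemma 1.** (Mistake bound of one pass) *Suppose that a clean pass with an admissible norm makes $k$ mistakes and sends $\mathbf s$. For every unit vector $\mathbf u$ and every $\gamma$, with $\Xi$ the hinge loss of $\mathbf u$ on the pass,*

$$k\le1000\,\Lambda+8000\,\rho^2(\mathbf u\cdot\mathbf s)^2+\frac2\gamma\,\Xi. \tag{4}$$

The proof is in Appendix A.1. The lemma yields our principle: the master should keep $\Lambda$ small, while preventing the admitted messages from accumulating in any one direction. The two rules below achieve this for every sequence of messages, regardless of who sent them.

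### 4.3 Ellipsoid-IPM and Moment-IPM

**Ellipsoid-IPM:** This rule has a parameter $0<\delta\le1/2$. Starting from $A_1=I$, it uses

$$\|\mathbf s\|_{(n)}^2=\mathbf s^\top A_n^{-1}\mathbf s,\qquad A_{n+1}=A_n-\delta\sum_i\alpha_{i,n}\mathbf s_{i,n}\mathbf s_{i,n}^\top. \tag{5}$$

The workers therefore start from the Gaussian prior $\mathcal N(\mathbf 0,A_n^{-1})$.

**Moment-IPM:** This rule has an integer order $q\ge1$ and a parameter $\lambda>0$. We view tensors of order $2q$ as $d^q\times d^q$ matrices. Let $\mathcal X$ be the convex set of tensors that are invariant under all permutations of their $2q$ indices, and that are positive semidefinite with trace at most $\lambda^q$. The master holds $X_n\in\mathcal X$, starting from $X_1=0$, and uses

$$\|\mathbf s\|_{(n)}^2=|\mathbf s|^2+\langle X_n,\mathbf s^{\otimes2q}\rangle^{1/q}. \tag{6}$$

Let $\Delta(Y,Y')=\operatorname{tr}(Y\ln Y-Y\ln Y'-Y+Y')$ be the von Neumann divergence. The update is

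$$X_{n+1}=\arg\min_{X\in\mathcal X}\big\{\Delta(I+X,I+X_n)-\langle X,T_n\rangle\big\},\qquad T_n=\sum_i\alpha_{i,n}\mathbf s_{i,n}^{\otimes2q}. \tag{7}$$

Appendices A.2 and A.3 show that both rules produce admissible norms.

### 4.4 Example with Reversed Labels

Let $d=\lfloor\rho^2\rfloor$, and take two equally weighted workers with the inputs $R\mathbf e_1,\dots,R\mathbf e_d$. One labels them all $+1$, and the other labels them all $-1$. Each shard has margin $\gamma$, so either can be the clean one.

If the workers run the perceptron from a common vector, at least one of them errs on each input. Hence $K_G/H\ge d/2$ for one of the two choices of $G$, however that common vector is computed.

In Ellipsoid-IPM with exact means, the workers send opposite vectors, whose outer products in (5) are equal. Theorem 2 gives $K_G/H=O(\rho+\rho^2/N)$ for both choices of $G$.

## 5 Mistake Bounds

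We first bound the mistakes of the two schemes, and then give the lower bound and a comparison with (1). The theorems are proved in the Appendix. We have not optimized the constants.

### 5.1 Mistake Bound of Ellipsoid-IPM

**Theorem 2.** (Ellipsoid-IPM in the separable case) *If $L_G=0$ and $\delta=\min\{1/2,\ \rho/\sqrt{NH}\}$, then*

$$K_G\le16000\,\rho^2+9000\,\rho\sqrt{NH}. \tag{8}$$

Note that $\sqrt{NH}=H/\sqrt a$. The bound contains no logarithmic factor, and it depends neither on the dimension nor on the sizes of the shards. It follows from a bound that needs no tuning.

**Theorem 3.** (Ellipsoid-IPM in the non-separable case) *For any $0<\delta\le1/2$, simultaneously for all $G$, $\mathbf u$ and $\gamma$,*

$$K_G\le\frac{8000\,\rho^2}{\delta}+1000\,\delta NH+\frac2\gamma L_G. \tag{9}$$

### 5.2 Mistake Bound of Moment-IPM

Higher moments weaken the dependence on $a$, provided that there is enough clean weight.

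**Theorem 4.** (Moment-IPM in the separable case) *Let $L_G=0$ and $\lambda=\rho\,a^{-1/(2q)}/\sqrt q$. If $H\ge q\rho^q\ln(1+\lambda)$, then*

$$K_G\le25000\,H\sqrt q\,\rho\,a^{-1/(2q)}. \tag{10}$$

*In particular, for $a\le1/2$ and $q=\lceil\ln(1/a)\rceil$, we have $K_G=O\big(H\rho\sqrt{\ln(1/a)}\big)$.*

**Theorem 5.** (Moment-IPM in the non-separable case) *For any $q$ and $\lambda$, simultaneously for all $G$, $\mathbf u$ and $\gamma$,*

$$K_G\le H\left[500\,q\lambda+\frac{16000\,\rho^2}{\lambda\,a^{1/q}}+8000\,\rho^2\Big(\frac{q\ln(1+\lambda)}H\Big)^{1/q}\right]+\frac2\gamma L_G. \tag{11}$$

### 5.3 Lower Bound

The next theorem allows unlimited communication, memory and computation. It only requires that predictions be made by linear classifiers that the adversary can see.

**Theorem 6.** (Lower bound for linear classifiers) *Let $d\ge\rho^2$, and let $1\le H\le N$ be integers. Suppose that each epoch gives weight one to a new shard. Against any algorithm, the adversary can produce data and a set $G$ of $H$ passes such that $L_G=0$ for some $\mathbf u$ and*

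$$K_G\ge\max\Big\{\lfloor\rho^2\rfloor,\ \ H\lfloor(1-a)\rho\rfloor,\ \ \tfrac14H\rho\sqrt{\min\{\lfloor\log_2(1/a)\rfloor,\lfloor\rho^2\rfloor\}}\Big\}. \tag{12}$$

For each fixed $a\in(0,1)$ and $\rho\ge1/(1-a)$, Theorems 2 and 6 show that the optimal bound is $\Theta(\rho^2+\rho H)$ at every horizon.

Now let $a\le1/2$ be arbitrary and $H$ sufficiently large. Theorems 4 and 6, together with the perceptron bound $\rho^2$ per pass, determine the optimal worst-case value up to universal constants:

$$\frac{K_G}{H}=\Theta\Big(\min\big\{\rho^2,\ \rho\sqrt{\ln(1/a)}\big\}\Big).$$

### 5.4 Comparison with the Bound for IPM-Perceptron

A worker with memory that rereads one separable shard can keep a private perceptron and pay $\rho^2$ only once. The benefit of communication is therefore clearest when many different shards are processed.

**Corollary 7.** (One sweep over the shards) *Suppose that $h$ of $M$ shards are clean, and let $p$ divide $M$. In each epoch, train $p$ new shards in parallel with weights $1/p$. With $\delta$ as in Theorem 2, Ellipsoid-IPM makes at most*

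$$B+\frac2\gamma\sum_{i\text{ clean}}\Xi_i,\qquad\text{where } B=16000\,p\rho^2+9000\,\rho\sqrt{hM},$$

*mistakes in total on the clean shards.*

*Suppose also that the set of clean shards is fixed, and that each consists of $m$ i.i.d. points independent of all earlier epochs. Their distributions may differ, but a common $\mathbf u$ separates them with margin $\gamma$. If each clean worker outputs the vector used at a uniformly random position of its pass, their average expected test error is at most $B/(hm)$.*

*Proof.* Apply (9) with $N=M/p$ and $H=h/p$, and multiply by $p$. In the second part, each data point is independent of the vector that predicts it. The expected test error of a worker's output is thus its expected number of mistakes divided by $m$. □

For the same sweep, (1) gives $p\rho^2$ plus $2/\gamma$ times the loss on all shards. Training without communication gives $h\rho^2$ in the separable case.

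When there is almost no contamination, (1) can be smaller than (9). If all workers follow the protocol, both guarantees can be kept within a factor of two. Run both schemes, start each pass with the perceptron, and switch learners after every mistake. If the perceptron makes $k'$ mistakes in a pass and Algorithm 2 makes $k''$, the total is at most $\min\{2k',2k''+1\}$. Each scheme obeys its own bound on the points that it receives.

## 6 Conclusion

Mixing norms removes the loss of contaminated shards from the mistake bound of IPM. It also gives the optimal long-run dependence on the margin and the clean fraction when at least half of the weight is contaminated.

The schemes share a matrix or a tensor, and each worker derives its own classifier from it. They cost much more computation than the perceptron, and we have not evaluated them empirically. The optimal rate for small $a$ uses a long horizon and time $d^{O(\log(1/a))}$. We do not know whether either requirement is necessary.

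## A Appendix

Throughout, $\mathbf g$ is a standard Gaussian vector in $\mathbb R^d$. We use two published facts.

**Fact A** [19, Section 5]. Linear images of log-concave distributions are log-concave. A real log-concave variable $U$ with mean $\mu$ and standard deviation $\sigma>0$ satisfies $\Pr(U\ge\mu)\ge1/e$, and its density is at most $1/\sigma$. Consequently, $\Pr(U\ge\mu+t\sigma)\ge1/e-t$ for $t\ge0$.

**Fact B** (dual form of Talagrand's Gaussian transport inequality [4]). If $\varphi:\mathbb R^d\to[0,\infty)$ is continuous and $\mathbb E\varphi(\mathbf g)<\infty$, then

$$\mathbb E\exp\Big(\inf_{\mathbf s}\big\{\varphi(\mathbf s)+\tfrac12|\mathbf g-\mathbf s|^2\big\}\Big)\le\exp\big(\mathbb E\varphi(\mathbf g)\big).$$

### A.1 Proof of Lemma 1

We bound a normalizing constant from both sides and then apply convex duality. Let $L_t$ be the function $L$ after $t$ mistakes, and put

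$$Z_t=(2\pi)^{-d/2}\int e^{-V(\mathbf w)-L_t(\mathbf w)}\,d\mathbf w.$$

By (2), $Z_0=e^\Lambda$.

**Upper bound.** Suppose that mistake $t+1$ occurs on $\mathbf z$. Draw $\mathbf w$ from the log-concave density proportional to $e^{-V-L_t}$, and let $U=c(1-\mathbf w\cdot\mathbf z/4)$ have mean $\mu$ and standard deviation $\sigma$. Then

$$Z_{t+1}/Z_t=1-\mathbb E\psi(U),\qquad\text{where }\psi(x)=1-e^{-x_+}.$$

The function $\psi$ is nonnegative and nondecreasing, and $\psi(x)\ge x-x^2/2$ for all real $x$. Since $\hat{\mathbf w}\cdot\mathbf z\le0$, condition (3) gives $\mu\ge c-\sigma/100$.

If $\sigma\ge15c$, then $\mu+0.11\sigma\ge c+0.1\sigma\ge2.5c$. By Fact A,

$$\mathbb E\psi(U)\ge(1/e-0.11)\,\psi(2.5c)\ge\tfrac14(2.5c-3.125c^2)\ge0.6c.$$

If $\sigma<15c$, then $\mu\ge0.85c$, so $U'=U-\mu+0.85c$ is at most $U$. Hence

$$\mathbb E\psi(U)\ge\mathbb EU'-\tfrac12\mathbb E(U')^2\ge0.85c-113c^2\ge0.6c.$$

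In both cases $Z_{t+1}\le e^{-0.6c}Z_t$, and therefore

$$\ln Z_k\le\Lambda-0.6ck. \tag{13}$$

**Lower bound.** By admissibility, $\frac12\|\cdot\|^2$ is 1-strongly convex with respect to $|\cdot|$. Its convex conjugate $V$ is therefore differentiable, with a 1-Lipschitz gradient. For any $\mathbf v$, this gives

$$V(\mathbf v+\mathbf g)\le V(\mathbf v)+\nabla V(\mathbf v)\cdot\mathbf g+\tfrac12|\mathbf g|^2.$$

Substituting $\mathbf w=\mathbf v+\mathbf g$ in $Z_k$ and applying Jensen's inequality, we get

$$Z_k\ge\mathbb E\,e^{-V(\mathbf v)-\nabla V(\mathbf v)\cdot\mathbf g-L_k(\mathbf v+\mathbf g)}\ge e^{-V(\mathbf v)-\mathbb EL_k(\mathbf v+\mathbf g)}.$$

For $|\mathbf z|\le1$ we have $\mathbb E(-\mathbf g\cdot\mathbf z)_+\le1/\sqrt{2\pi}<0.4$. Thus $\mathbb E\,\ell((\mathbf v+\mathbf g)\cdot\mathbf z)\le\ell(\mathbf v\cdot\mathbf z)+0.1c$. Taking $\mathbf v=\mathbf v^\circ$ and using (13),

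$$\tfrac12ck\le\Lambda+V(\mathbf v^\circ)+L_k(\mathbf v^\circ). \tag{14}$$

**Duality.** Since $\mathbf v^\circ$ minimizes $V+L_k$, the vector $-\mathbf S$ is a subgradient of $L_k$ at $\mathbf v^\circ$. So for every $\mathbf v$,

$$L_k(\mathbf v^\circ)\le L_k(\mathbf v)+\mathbf S\cdot(\mathbf v-\mathbf v^\circ).$$

Fenchel's equality gives $V(\mathbf v^\circ)=\mathbf S\cdot\mathbf v^\circ-\frac12\|\mathbf S\|^2$. Adding the two relations and writing $\mathbf S=\|\mathbf S\|\,\mathbf s$,

$$V(\mathbf v^\circ)+L_k(\mathbf v^\circ)\le L_k(\mathbf v)+\|\mathbf S\|\,(\mathbf s\cdot\mathbf v)-\tfrac12\|\mathbf S\|^2\le L_k(\mathbf v)+\tfrac12(\mathbf s\cdot\mathbf v)^2.$$

Choose $\mathbf v=4\rho\,\mathbf u$. Then $\ell(\mathbf v\cdot\mathbf z)=(c/\gamma)(\gamma-y\,\mathbf u\cdot\mathbf x)_+$, so $L_k(\mathbf v)\le c\,\Xi/\gamma$. Inserting this in (14) and multiplying by $2/c=1000$ gives (4). □

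### A.2 Proof of Theorems 2 and 3

*Proof (Theorem 3).* Assume inductively that $0\prec A_n\preceq I$. The norm in (5) is then admissible, with $\nu(\mathbf s)^2=\mathbf s^\top(A_n^{-1}-I)\mathbf s$. Its quantity (2) is $\Lambda_n=-\frac12\ln\det A_n$.

Define

$$C_n=\sum_i\alpha_{i,n}\,A_n^{-1/2}\mathbf s_{i,n}\mathbf s_{i,n}^\top A_n^{-1/2}\succeq0.$$

The master's test gives $\operatorname{tr}C_n=\sum_i\alpha_{i,n}\|\mathbf s_{i,n}\|_{(n)}^2\le1$. Since

$$A_{n+1}=A_n^{1/2}(I-\delta C_n)A_n^{1/2},$$

we obtain $0\prec A_{n+1}\preceq A_n$, which completes the induction.

Apply $-\ln(1-x)\le2x$, valid on $[0,1/2]$, to the eigenvalues of $\delta C_n$. This gives $\Lambda_{n+1}\le\Lambda_n+\delta$, and hence $\Lambda_n\le\delta N$ in every epoch. Moreover,

$$\delta\sum_{n,i}\alpha_{i,n}(\mathbf u\cdot\mathbf s_{i,n})^2=1-\mathbf u^\top A_{N+1}\mathbf u\le1. \tag{15}$$

Every term of this sum is nonnegative, so the bound also holds for the sum over $G$. Multiplying (4) by $\alpha_{i,n}$ and summing over $G$ yields (9). □

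*Proof (Theorem 2).* In (9), use $1/\delta\le2+\sqrt{NH}/\rho$ and $\delta\le\rho/\sqrt{NH}$. □

### A.3 Proof of Theorems 4 and 5

We need a volume bound and a counterpart of (15).

**Lemma 8.** *For every $X\in\mathcal X$, formula (6) defines an admissible norm with $\Lambda\le q\lambda/2$.*

*Proof.* The polynomial $P(\mathbf s)=\langle X,\mathbf s^{\otimes2q}\rangle$ is nonnegative, even and homogeneous of degree $2q$. By the symmetry of $X$, its second derivative at $\mathbf s$ in the direction $\mathbf v$ is

$$2q(2q-1)\,\mathbf y^\top X\mathbf y\ge0,\qquad\text{where }\mathbf y=\mathbf s^{\otimes(q-1)}\otimes\mathbf v.$$

So $P$ is convex. The function $\nu=P^{1/(2q)}$ is the gauge of the symmetric convex set $\{P\le1\}$, and is therefore a seminorm.

Put $\varphi=\nu^2/2$. Then

$$V(\mathbf w)=\sup_{\mathbf s}\big\{\mathbf w\cdot\mathbf s-\tfrac12|\mathbf s|^2-\varphi(\mathbf s)\big\}=\tfrac12|\mathbf w|^2-\inf_{\mathbf s}\big\{\varphi(\mathbf s)+\tfrac12|\mathbf w-\mathbf s|^2\big\}.$$

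Fact B and Jensen's inequality give $\Lambda\le\mathbb E\varphi(\mathbf g)\le\frac12(\mathbb EP(\mathbf g))^{1/q}$.

By Wick's formula, $\mathbb EP(\mathbf g)$ is the sum of the contractions of $X$ over all pairings of its indices. By symmetry, each contraction equals $\operatorname{tr}X\le\lambda^q$. The number of pairings is $1\cdot3\cdots(2q-1)$, which is at most $q^q$ by the AM–GM inequality. Thus $\mathbb EP(\mathbf g)\le(q\lambda)^q$. □

**Lemma 9.** *For every sequence of messages and every unit vector $\mathbf u$, Moment-IPM satisfies*

$$\sum_{n,i}\alpha_{i,n}(\mathbf u\cdot\mathbf s_{i,n})^{2q}\le\ln(1+\lambda^q)+\frac{2N}{\lambda^q}.$$

*Proof.* Write $\tau=\lambda^q$, $Y_n=I+X_n$ and $Y^*=I+\tau\,\mathbf u^{\otimes2q}$. Note that $Y^*-I\in\mathcal X$. The master's test gives

$$\langle Y_n,T_n\rangle=\sum_i\alpha_{i,n}\Big(|\mathbf s_{i,n}|^{2q}+\langle X_n,\mathbf s_{i,n}^{\otimes2q}\rangle\Big)\le\sum_i\alpha_{i,n}\|\mathbf s_{i,n}\|_{(n)}^{2q}\le1.$$

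In particular $\operatorname{tr}T_n\le1$. Hence $0\preceq T_n\preceq I$ and $e^{T_n}\preceq I+2T_n$.

The optimality condition for (7) gives $\langle\ln Y_{n+1}-\ln Y_n-T_n,\ Y^*-Y_{n+1}\rangle\ge0$. By the definition of $\Delta$, this is equivalent to

$$\langle Y^*,T_n\rangle\le\Delta(Y^*,Y_n)-\Delta(Y^*,Y_{n+1})+\big[\langle Y_{n+1},T_n\rangle-\Delta(Y_{n+1},Y_n)\big]. \tag{16}$$

With $\tilde Y=\exp(\ln Y_n+T_n)$, the bracket equals $\operatorname{tr}\tilde Y-\operatorname{tr}Y_n-\Delta(Y_{n+1},\tilde Y)$. We use $\Delta\ge0$ and the Golden–Thompson inequality $\operatorname{tr}e^{D+E}\le\operatorname{tr}(e^De^E)$ for symmetric matrices $D,E$. They bound the bracket by

$$\operatorname{tr}\big(Y_n(e^{T_n}-I)\big)\le2\langle Y_n,T_n\rangle\le2.$$

Summing (16) over $n$ now gives

$$\tau\sum_{n,i}\alpha_{i,n}(\mathbf u\cdot\mathbf s_{i,n})^{2q}\le\sum_n\langle Y^*,T_n\rangle\le\Delta(Y^*,I)+2N.$$

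Finally, $\Delta(Y^*,I)=(1+\tau)\ln(1+\tau)-\tau\le\tau\ln(1+\tau)$. □

*Proof (Theorem 5).* We combine Hölder's inequality, Lemma 9, the subadditivity of $t\mapsto t^{1/q}$, and $\ln(1+\lambda^q)\le q\ln(1+\lambda)$:

$$\sum_{(i,n)\in G}\alpha_{i,n}(\mathbf u\cdot\mathbf s_{i,n})^2\le H^{1-1/q}\Big(\ln(1+\lambda^q)+\frac{2N}{\lambda^q}\Big)^{1/q}\le H\left[\Big(\frac{q\ln(1+\lambda)}H\Big)^{1/q}+\frac2{\lambda\,a^{1/q}}\right].$$

Multiply (4) by $\alpha_{i,n}$, sum over $G$, and use this estimate and Lemma 8. The result is (11). □

*Proof (Theorem 4).* For the stated $\lambda$, the first two terms in the bracket of (11) sum to $16500\sqrt q\,\rho\,a^{-1/(2q)}$. The condition on $H$ bounds the third by $8000\rho$. This proves (10). If $q=\lceil\ln(1/a)\rceil$ and $a\le1/2$, then $a^{-1/(2q)}\le\sqrt e$ and $q\le3\ln(1/a)$. □

### A.4 Proof of Theorem 6

For the first term of (12), present $R\mathbf e_1,\dots,R\mathbf e_{\lfloor\rho^2\rfloor}$ in the first pass, and choose each label $y_t$ to cause a mistake. Repeat these labeled points in the other passes, and include the first pass in $G$. The unit vector proportional to $\sum_ty_t\mathbf e_t$ has margin at least $\gamma$.

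For the other terms, take integers $j,b\ge1$ and $0\le t\le b+1$ with $b\sqrt j\le\rho$. Since $jb\le\rho^2\le d$, we can choose $j$ mutually orthogonal subspaces of dimension $b$. In each, fix a regular simplex with $b+1$ unit vertices. These vertices sum to zero, and distinct vertices have inner product $-1/b$.

Each pass spends $t$ rounds on each simplex. Whatever the current vector $\mathbf w$ is, some vertex $\mathbf z$ of that simplex satisfies $\mathbf w\cdot\mathbf z\le0$. The adversary presents $(R\mathbf z,+1)$. Every pass therefore makes $jt$ mistakes.

After training, draw one vertex $\mathbf z^{(r)}$ of each simplex uniformly and independently, and put

$$\mathbf u=-\frac1{\sqrt j}\sum_{r=1}^j\mathbf z^{(r)}.$$

This is a unit vector. Every vertex $\mathbf z$ that was not drawn satisfies $\mathbf u\cdot R\mathbf z=R/(b\sqrt j)\ge\gamma$. A given pass thus has zero loss with probability at least $(1-t/(b+1))^j$.

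If this quantity is at least $a$, then some choice of $\mathbf u$ has zero loss on at least $aN=H$ passes. Taking $H$ of them as $G$ gives $K_G=Hjt$. We use two choices of parameters.

- Take $j=1$, $b=\lfloor\rho\rfloor$ and $t=\lfloor(1-a)\rho\rfloor$. Then $t/(b+1)\le1-a$, which gives the second term.
- Take $j=\min\{\lfloor\log_2(1/a)\rfloor,\lfloor\rho^2\rfloor\}$; we may assume $j\ge1$. Let $b=\lfloor\rho/\sqrt j\rfloor$ and $t=\lceil b/2\rceil\le(b+1)/2$. The probability is at least $2^{-j}\ge a$, and $jt\ge jb/2\ge\rho\sqrt j/4$. This gives the third term. □

### A.5 Running Time

We work in real arithmetic and disregard the numerical precision of convex minimization. A log-concave density given by an evaluation oracle can be sampled to total variation error $\zeta$ in time polynomial in $d$, $1/\zeta$, and the logarithm of the ratio between its outer and inner radii [19].

In Algorithm 2, the function $L$ is nonnegative and $k$-Lipschitz, with $L(\mathbf 0)\le k$. Also $\kappa|\mathbf w|\le\|\mathbf w\|_*\le|\mathbf w|$, where $\kappa=e^{-\delta N}$ for Ellipsoid-IPM and $\kappa=(1+\lambda)^{-1/2}$ for Moment-IPM. The logarithm of the ratio is therefore polynomially bounded.

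The average of $r$ independent exact samples has expected squared Mahalanobis distance $d/r$ from the mean. By Markov's inequality, $r=\lceil10^4d/\zeta\rceil$ samples give (3) except with probability $\zeta$. Drawing each to total variation error $\zeta/r$ adds at most $\zeta$ to this probability. Since (3) holds for all $\mathbf z$ at once, adaptive data cause no difficulty, and a union bound covers all centers in the run.

The remaining steps are matrix operations and convex programs. These have $d$ variables at the workers, and at most $d^{2q}$ variables in (7). Thus Ellipsoid-IPM runs in randomized polynomial time, and Moment-IPM does so up to a factor $d^{O(q)}$.
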